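# When Do Word Counts Identify Overcomplete Topic Models? Thresholds for Symmetrized Tucker Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

In an $n$-persistent topic model, a document is a sequence of blocks of $n$ words, and each block has one topic. Anandkumar, Hsu, Janzamin and Kakade showed that on the order of $p^n$ arbitrarily correlated topics are then identifiable over a vocabulary of $p$ words. Their argument uses the order of the words. We determine how far the result extends when only word counts are recorded.

Suppose each document has $m$ blocks. For generic dense topics, the threshold for overcomplete identifiability is $p(1+p/m)^{n-1}$, up to constant factors. For random sparse topics it is $p^2(1+p/m)^{n-2}$, up to a factor $p^{o(1)}$. Above these thresholds, every small perturbation of the topics fits the data exactly. Thus short documents do not need word order, while longer documents identify fewer topics. We also construct a sparsity pattern with $\Theta(p^n)$ topics that is identifiable at every length. The dense result is a uniqueness theorem for fully symmetrized Tucker decompositions, and is tight up to a constant factor.

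## 1 Introduction

A topic model is overcomplete if it has more topics than words. When the distribution of the topic proportions is unrestricted, such a model needs further structure to be identifiable. Anandkumar, Hsu, Janzamin and Kakade [1] proposed *persistence*: each topic is kept for $n$ consecutive words. They proved that a random sparse topic-word matrix with $q\le(cp/n)^n$ topics is then identifiable.

Their proof arranges the joint law of two blocks as a matrix and searches its column space. This requires knowing which words form a block. Many corpora, however, are stored only as word counts. Persistence still affects the counts, since words of one topic arrive in groups. It is therefore natural to ask whether the theorem of [1] can be strengthened to use the counts alone.

We show that it can, and we find the limits of this strengthening. They depend on two quantities that do not affect the order $p^n$ when word order is known. The first is document length. An ordered document can be truncated, but subsampling a vector of counts breaks its blocks. The second is sparsity, which becomes necessary for identifying more than $O(p)$ topics from long documents of one length.

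### 1.1 Summary of results

The table gives the number of identifiable topics for documents of $m\ge2$ blocks. Here $n\ge2$ is fixed, $c=c(n)>0$ is small, and the random supports have logarithmic size. The first column follows from [1, 7, 14]. The other two are proved here.

| Topic-word matrix | With word order | Counts, $m\le cp$ | Counts, $m\ge p$ |
|---|---|---|---|
| Dense | $\Theta(p^n)$ | $\Theta(p^n/m^{n-1})$ | $O(p)$ |
| Random sparse | $\Theta(p^n)$ | $p^{n\pm o(1)}/m^{n-2}$ | $p^{2\pm o(1)}$ |
| Best sparsity pattern | $\Theta(p^n)$ | $\Theta(p^n)$ | $\Theta(p^n)$ |

**Lower bounds:** Above the thresholds in the first two rows, identifiability fails for every prior with a density. Any small change in the topics can be cancelled exactly by a change in the prior, so knowing the supports does not help. In particular, for $n\ge3$, the size bound of [1, Theorem 2] cannot be attained from counts once documents have polylogarithmic length.

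**Matching identifiability results:** Below the thresholds, the topics are globally identifiable without knowledge of their supports. The counts of just $2n$ words already identify $\Theta(p^n)$ generic dense topics.

**A pattern that works at every length:** The lower bounds do not extend to all sparsity patterns. Supports given by a parity-check code retain $\Theta(p^n)$ identifiable topics for every $m$.

### 1.2 Overview of techniques

**Counts as a composite polynomial:** Regard each topic $a_i$ as a linear form. The law of the counts is encoded by the polynomial $Q(a_1^n,\dots,a_q^n)$, where $Q$ is an unknown form of degree $m$ that records the prior.

**Non-identifiability through saturation:** If every form of degree $mn$ is a polynomial in the powers $a_i^n$, then $Q$ can absorb any small change in the topics. We prove this property for dense topics using a sparse graph whose large vertex sets contain long paths. For sparse topics we use perfect matchings in random hypergraphs, followed by a rescaling that isolates each monomial.

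**Identifiability of dense topics:** A second decomposition would contain a new linear form. We project to fewer variables so that this form becomes a combination of two true topics, both generic relative to the others. Differentiating in these two topics shows that a tangent space is larger than its generators allow.

**Identifiability of sparse topics:** We pad a set of $n$ words with words that cannot share a block with them. The counts of the padded document then reveal one of its blocks.

### 1.3 Related works

**Ordered moments:** With word order, the problem reduces to finding the rank-one tensors in the span of the tensors $a_i^{\otimes n}$. For generic dense topics, the trisecant lemma gives uniqueness when $q\le\binom{p+n-1}{n}-p$; see Chiantini and Ciliberto [7] and Kileel and Pereira [14]. Wang and Seigal [17] settle the real boundary case for $n=2$. Johnston, Lovitz and Vijayaraghavan [13] give an efficient algorithm for $q\le c_np^n$. These results start from the span, which is not observed in our setting.

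**Decomposition of polynomials:** If $Q$ is diagonal, our problem is Waring decomposition, whose generic uniqueness is settled in [8]. Garg, Kayal and Saha [10] and Bafna et al. [3] treat diagonal $Q$ with more general inner polynomials. Faugère and Perret [9] decompose tuples of composite polynomials with as many inner polynomials as variables. Here there is one composite polynomial, its outer form is generic, and the inner forms far outnumber the variables. We know of no earlier global uniqueness theorem in this regime.

**Algebras generated by general forms:** Boij and Conca [6] study their Hilbert functions and show that the naive dimension count can fail. The scale $p(p/m)^{n-1}$ also appears in the work of Hsieh and Kothari [11] on refuting random polynomial systems. That work concerns the ideal generated by the polynomials, whereas we need the much smaller subalgebra. Other borrowed tools are credited where they are used.

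## 2 Model

**Notation:** Let $R=\mathbb C[z_1,\dots,z_p]$, and let $R_k$ be its space of forms of degree $k$. We identify a vector $a\in\mathbb C^p$ with the form $\sum_v a(v)z_v$. For subspaces $V,W\subseteq R$, the span of their products is $VW$, and $V^k$ is defined likewise. For $A=[a_1|\cdots|a_q]$, put
$$U_A=\operatorname{span}(a_1^n,\dots,a_q^n).$$
For $I\subseteq[p]$, write $z^I=\prod_{v\in I}z_v$ and $a_i^I=\prod_{v\in I}A_{vi}$. An event holds **whp** if its probability tends to one as $p\to\infty$. Implicit constants never depend on $p$, $q$ or $m$.

### 2.1 Persistent topic model observed through counts

Let $n,m\ge2$. The columns of the topic-word matrix $A\in\mathbb R^{p\times q}$ are probability vectors. Their supports $S_1,\dots,S_q$ form the *pattern* of $A$.

A document first draws proportions $h$ from a prior on the simplex $\Delta^{q-1}$. Each of its $m$ blocks then independently chooses topic $i$ with probability $h_i$ and draws $n$ independent words from $a_i$. This is the model of [1], where $m=2r$. We observe only the law of the vector of word counts. The prior enters through its *moment form*
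$$Q(y)=\mathbb E\,\langle h,y\rangle^m .$$

**Condition 1 (Regular prior).** The prior has a density on the simplex.

All models below satisfy this condition. It permits arbitrary correlations and implies that $\mathbb E[hh^\top]$ has full rank, which is what [1] requires for two blocks.

## 3 Thresholds for Identifiability from Counts

The moment forms of regular priors are an open subset of the hyperplane $Q(\mathbf 1)=1$, by Lemma 2 below. "Almost every" refers to Lebesgue measure.

**Definition 1 (Identifiability).** A model with $q$ topics is *identifiable* if every model with at most $q$ topics and the same count law has the same topics, up to order. A pattern is *generically identifiable* if this holds for almost every pair $(A,Q)$ with that pattern. The competing model may have any pattern.

**Definition 2 (Total non-identifiability).** A pattern is *totally non-identifiable* if the following holds for almost every $A$ with that pattern and every regular prior. Each topic-word matrix sufficiently close to $A$ produces the same count law under some regular prior.

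### 3.1 Dense topic-word matrices

**Theorem 1 (Dense threshold).** Consider the pattern in which every $S_i$ equals $[p]$.

(a) It is generically identifiable if
$$p\le q\le m\Big(\frac{p}{40mn}\Big)^n. \tag{1}$$

(b) It is totally non-identifiable if $q\ge C_n\,p(1+p/m)^{n-1}$, where $C_n$ depends only on $n$.

For $m=2$, condition (1) has the same form as the size condition $q\le(cp/n)^n$ of [1].

**Remark 1 (Several lengths).** Part (b) also covers a corpus with finitely many lengths, all at least $m$ blocks, if the prior may depend on the length. If the prior is known to be the same at all lengths, comparing lengths overcomes the lower bound, as follows.

**Corollary 1.** Suppose the count laws are known for $2n$ distinct values of $m$, with a common prior. If $p\le q\le2(p/(80n))^n$, then dense topics are identifiable for almost every $A$ and $\mathbb E[hh^\top]$, however large these values of $m$ are.

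### 3.2 Random sparse topic-word matrices

As in [1], let the supports $S_i$ be independent uniformly random subsets of $[p]$ of given sizes $d_i$.

**Theorem 2 (Random threshold).** Fix $n\ge2$, and let $m\ge2$ depend arbitrarily on $p$.

(a) For each $\varepsilon\in(0,1)$ there are constants $d_0,\eta>0$ with the following property. If $d_0\le d_i\le p^\eta$ for all $i$ and
$$p\le q\le p^{2-\varepsilon}(1+p/m)^{n-2},$$
then whp every model with the drawn pattern is identifiable.

(b) There is a constant $C_n$ such that the pattern is whp totally non-identifiable if $d_i\ge n$ for all $i$ and
$$q\ge C_n\,p^2(1+p/m)^{n-2}\log^2p.$$

Both parts apply to the logarithmic degrees allowed in [1]. Part (a) needs no genericity.

### 3.3 A designed pattern

Let $b=\lfloor p/(n+1)\rfloor\ge3$. Take $n+1$ disjoint classes of $b$ words, each indexed by $\mathbb Z_b$. The *parity pattern* has one topic for each solution of $t_1+\dots+t_{n+1}=0$ in $\mathbb Z_b$. Its support consists of word $t_j$ from class $j$, for each $j$.

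**Theorem 3 (Identifiability at every length).** The parity pattern has $b^n$ topics and is generically identifiable for every $m\ge2$. No pattern with all $|S_i|\ge2$ and $q>\binom{p+n-1}{n}$ is generically identifiable.

**Remark 2 (Scope).** The identifiability statements in Theorems 1 and 3 hold for almost every moment form, whereas [1] handles every non-degenerate prior. We do not determine the best constants in Theorem 1 or remove the factor $p^{\varepsilon}$ in Theorem 2. As in [1], the results concern exact laws and give no sample or running-time bounds.

## 4 Identifiability via Symmetrized Tucker Decompositions

Let $F(z)$ be the probability generating function of the word counts.

**Lemma 1 (Count characterization).** We have
$$F=\Phi(A,Q):=Q(a_1^n,\dots,a_q^n)\in U_A^m.$$

*Proof.* Given $h$, each block has generating function $\theta_h=\sum_ih_ia_i^n$. The blocks are independent, so $F=\mathbb E\,\theta_h^m$. ∎

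The symmetric tensor associated with $F$ is the Tucker tensor of [1, Lemma 2], averaged over all permutations of its $mn$ modes. Call a complex matrix $A$ *saturated* if $U_A^m=R_{mn}$.

**Lemma 2 (Changing the prior).** Fix a model with parameters $(A,Q)$.

(i) Every real form $Q'$ of degree $m$ near $Q$ with $Q'(\mathbf 1)=1$ is the moment form of a regular prior.

(ii) Every topic-word matrix $A'$ sufficiently near $A$ with $U_{A'}^m=U_A^m$ produces $F$ under some regular prior.

(iii) If some saturated complex matrix vanishes outside a pattern, then that pattern is totally non-identifiable.

*Proof.* (i) Consider the linear map $\psi\mapsto\mathbb E[\psi(h)\langle h,y\rangle^m]$ on real forms of degree $m$. A form in its kernel has $\mathbb E\psi^2=0$, and so is zero by regularity. The map is therefore bijective, and $Q'-Q$ is the image of a small $\psi$. Multiply the density by $1+\psi$. The result is nonnegative and has total mass $Q'(\mathbf 1)=1$.

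(ii) The real linear maps $\Phi(A',\cdot)$ are continuous in $A'$ and have a common image. Hence there are solutions of $\Phi(A',Q')=F$ with $Q'\to Q$ as $A'\to A$. Setting $z=\mathbf 1$ gives $Q'(\mathbf 1)=1$. Now apply (i).

(iii) Saturation is a Zariski-open condition, invariant under rescaling columns. It thus holds for almost every topic-word matrix with the pattern, and in a neighborhood of each such matrix. Apply (ii). ∎

For $m\le p$, the forms $Q$ and $F$ have equally many coefficients when $q$ is of order $p^n/m^{n-1}$. This suggests Theorem 1, but counting parameters does not decide identifiability. Theorems 2 and 3 give identifiable models far beyond that point.

## 5 Proof Techniques and Auxiliary Results

### 5.1 Analysis of dense structures

A tuple of complex numbers is *generic over* a field if its entries are algebraically independent over that field. The image of the differential of $\Phi$ is
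$$T(A,Q)=U_A^m+\sum_{i=1}^q(\partial_iQ)(a_1^n,\dots,a_q^n)\,a_i^{n-1}R_1. \tag{2}$$

**Proposition 1 (The tangent space determines the topics).** Assume (1). Let $(A,Q)$ and $(A',Q')$, both with $q$ topics, each be generic over $\mathbb Q$. If $T(A,Q)=T(A',Q')$, then each column of $A'$ is proportional to a column of $A$.

**Proposition 2 (Saturation by few powers).** Let $1\le k\le m/4$ be an integer and $b=\lceil p/k\rceil$. A saturated $p\times q$ matrix exists whenever $q\ge44k\binom{2b+n-1}{n}$.

Appendix A proves both propositions and deduces Theorem 1.

### 5.2 Analysis of random structures

An *$n$-gram* is a set of $n$ distinct words contained in some support. It is *private* if only one topic contains it. A *clique* is a set of words whose $n$-subsets are all $n$-grams.

**Condition 2 (Small overlaps).** There is an integer $k\ge n$ such that:

- every clique with more than $k$ words lies in a support;
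- every $S_i$ has more than $2k$ words, and all its non-private $n$-grams lie in a set $B_i\subseteq S_i$ of at most $k$ words.

**Condition 3 (Padding).** For every set $K$ of $n+1$ words, one of the following exists:

- a *padding word* $w$, which lies in some support but in no support meeting $K$;
- a *padding set* $N$ disjoint from $K$, which is a disjoint union of $m$ $n$-grams, such that no $n$-gram inside $K\cup N$ meets both $K$ and $N$.

**Proposition 3 (Deterministic identifiability).** Every model whose pattern satisfies Conditions 2 and 3 is identifiable.

**Proposition 4.** Under the hypotheses of Theorem 2(a), Conditions 2 and 3 hold whp.

**Proposition 5.** Under the hypotheses of Theorem 2(b), whp some saturated matrix vanishes outside the pattern.

These propositions are proved in Appendix B. Together with Lemma 2(iii), they give Theorem 2. Theorem 3 is proved in Appendix C.

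# Appendix

## A Proof of the Dense Threshold (Theorem 1)

### A.1 Auxiliary lemmata

The first lemma collects standard bounds on Hilbert functions.

**Lemma 3 (Growth).** Let $R$ have $t$ variables.

(i) For a subspace $Y\subseteq R_k$, we have $\dim R_1Y\ge\frac{t+k}{k+1}\dim Y$.

(ii) If $V\subseteq R_n$ is spanned by $q$ forms, then
$$\dim V^m\le\frac{q+m-1}{m}\dim V^{m-1},\qquad \dim V^{m-1}\ge(m-1)(\dim V-1).$$

*Proof.* (i) Let each leading monomial $z^\mu$ of $Y$ send weight $\mu_v+1$ to $z_vz^\mu$, for each $v$. It sends $t+k$ in total. Each recipient is a leading monomial of $R_1Y$ and receives at most $k+1$.

(ii) Apply (i) to the space of relations of degree $m-1$ among the $q$ forms. Both the space of relations and the space of all forms in $q$ variables grow on passing to degree $m$. The first grows by a factor of at least $(q+m-1)/m$, and the second by exactly this factor. Subtracting gives the first bound. For the second, apply to leading exponents the inequality $|X+X'|\ge|X|+|X'|-1$, valid in ordered abelian groups. ∎

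The next lemma handles the fact that a spurious topic may depend on all the true topics.

**Lemma 4 (Projection).** Let $(A,Q)$ be generic over $\mathbb Q$, with $q\ge2$. Let $\ell\ne0$ be proportional to no column of $A$. Let $\mathbb L$ be a finitely generated field containing the entries of $A,Q,\ell$, and let $2\le s\le p/4$.

Then there is $\pi\in\mathbb C^{s\times p}$, generic over $\mathbb L$, such that after renumbering the topics,
$$\pi\ell=\alpha\,\pi a_1+\beta\,\pi a_2+\lambda,\qquad \alpha\beta\ne0,$$
and $(\pi a_1,\pi a_2)$ is generic over $\mathbb K=\mathbb Q(Q,\lambda,\pi a_3,\dots,\pi a_q)$.

*Proof.* Put $M=[A|\ell]$ and $\mathbb K_0=\mathbb Q(Q)$. Take $g\in\mathbb C^{p\times p}$ generic over $\mathbb L$, with rows $g_j$, and put $r_j=g_jM$. Define
$$\Delta_j=\operatorname{trdeg}\big(r_j\,/\,\mathbb K_0(r_1,\dots,r_{j-1})\big)\le q+1.$$
These numbers are the same for every choice of generic rows. In particular the rows are exchangeable, so $\Delta_j$ is nonincreasing.

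The matrix $gA$ is generic over $\mathbb K_0$, so $\sum_j\Delta_j\ge pq$. If $\Delta_j\le q-1$, this sum is at most $pq+2(j-1)-p$. Hence $\Delta_j\ge q$ for $j\le p/2$.

**Case 1: $\Delta_s=q+1$.** Let $\pi$ consist of the first $s$ rows of $g$. Then $\pi M$ is generic over $\mathbb K_0$. Take $\alpha=\beta=1$ and $\lambda=\pi(\ell-a_1-a_2)$.

**Case 2: $\Delta_s=\dots=\Delta_{2s-1}=q$.** Let $\pi$ consist of rows $s,\dots,2s-1$. Let $\mathbb K_1$ be the algebraic closure of $\mathbb K_0(r_1,\dots,r_{s-1})$. Over $\mathbb K_1$, the rows $r_j$ of $\pi M$ are independent generic points of irreducible hypersurfaces $H_j\subset\mathbb C^{q+1}$.

We claim that the $H_j$ all equal one linear hyperplane. Take $j\ne k$ and a new generic scalar $t$. The vector $r_j+tr_k=(g_j+tg_k)M$ has transcendence degree $\Delta_s=q$ over $\mathbb K_1$. So the closure of $H_j+\mathbb CH_k$ is irreducible of dimension $q$. It contains $H_j$ and therefore equals $H_j$. Thus $H_j$ is invariant under translation by the span of $H_k$. That span has dimension at most $q$, so it equals $H_k$. By symmetry $H_j$ is linear too, and $H_j=H_k$.

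Hence $\pi Mc=0$ for some nonzero $c\in\mathbb K_1^{q+1}$. If $c_{q+1}=0$, the first $2s-1$ rows of $gA$ would have transcendence degree at most
$$(s-1)(q+1)+s(q-1)=(2s-1)q-1$$
over $\mathbb K_0$, contradicting their genericity. After rescaling $c$, we thus have $\pi\ell=\sum_ic_i\pi a_i$. Since $\pi M$ has transcendence degree $sq$ over $\mathbb K_1$, the matrix $\pi A$ is generic over $\mathbb K_1$.

As $\pi$ is generic and $s\ge2$, the vectors $\pi\ell$ and $\pi a_i$ are linearly independent for each $i$. So at least two of $c_1,\dots,c_q$ are nonzero, say $c_1$ and $c_2$. Take these as $\alpha,\beta$, and put $\lambda=\sum_{i=3}^qc_i\pi a_i$. ∎

### A.2 Identifiability

*Proof of Proposition 1.* Condition (1) gives $(p/(40mn))^{n-1}\ge40n$. Hence $p\ge240$ and $q\ge p\ge m$. Put $s=\lfloor p/10\rfloor$.

Suppose a column $\ell$ of $A'$ is proportional to no column of $A$. Apply Lemma 4, with $\mathbb L$ also containing the entries of $A'$. We will use the following consequence of (2). A surjection $\sigma$ of spaces of linear forms extends to a ring homomorphism that maps $T(A,Q)$ onto $T(\sigma A,Q)$.

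**Step 1: Separating two topics.** Compose $\pi$ with a surjection $\mathbb C^s\to\mathbb C^{s-1}$ that kills $\lambda$ and is defined over $\mathbb Q(\lambda)$. Denote images under the composite by a tilde. The pair $x_1=\tilde a_1$, $x_2=\tilde a_2$ is generic over $\mathbb K$, and $\tilde\ell=\alpha x_1+\beta x_2$. The space
$$T_0=T\big([0|0|\tilde a_3|\cdots|\tilde a_q],Q\big)$$
is spanned by forms with coefficients in $\mathbb K$. By (2),
$$T(\tilde A,Q)\subseteq T_0+(x_1^n,x_2^n)+E,$$
where $E$ is the sum of the terms $i=1,2$ in (2). In particular $\dim E\le2s$.

Let $Y=U_{\tilde A'}^{m-1}$. Then $\tilde\ell^nY\subseteq T(\tilde A',Q')=T(\tilde A,Q)$. So some subspace $Y_1\subseteq Y$ of codimension at most $2s$ satisfies $\tilde\ell^nY_1\subseteq T_0+(x_1^n,x_2^n)$. For each $f\in Y_1$, the space $T_0$ therefore contains a form
$$\sum_{j=0}^nx_1^jx_2^{n-j}f_j\qquad\text{with } f_1=n\alpha\beta^{n-1}f. \tag{3}$$
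Here we use $n\ge2$: the ideal $(x_1^n,x_2^n)$ affects only $f_0$ and $f_n$.

**Step 2: Differentiating in those topics.** Let $\xi$ be a linear form with rational coefficients, and let $e\in\{1,2\}$. By genericity, there is a derivation $D_{e,\xi}$ of $\mathbb C$ over $\mathbb K$ that, acting on coefficients, sends $x_e$ to $\xi$ and $x_{3-e}$ to zero. It preserves $T_0$.

Apply $D_{1,\xi_1}D_{2,\xi_2}\cdots D_{2,\xi_n}$ to (3). Modulo $(x_1,x_2)$, a term survives only if the $n$ derivations act on the $n$ displayed linear factors. The result is $(n-1)!\,\xi_1\cdots\xi_nf_1$.

Denote reduction modulo $(x_1,x_2)$ by a bar, so that $\bar R$ has $s-3$ variables. We have shown that
$$\bar R_n\bar Y_1\subseteq\bar T_0=T(\bar A,Q)=T(\bar A',Q').$$
Put $V=U_{\bar A'}$ and $\delta=\dim V^{m-1}=\dim\bar Y$. Apply Lemma 3(i) $n$ times on the left, and (2) with Lemma 3(ii) on the right. This gives
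$$\Big(\frac{s-3}{mn}\Big)^n(\delta-2s)\le\frac{q+m-1}{m}\,\delta+qs. \tag{4}$$

**Step 3: Bounding $\delta$.** The matrix $\pi A'$ is generic over $\mathbb Q$. The quotient map $\mathbb C^s\to\mathbb C^{s-3}$ is defined over $\mathbb Q(\lambda,\pi a_1,\pi a_2)$, a field of transcendence degree at most $3s$. Adjoin the columns of $\pi A'$ to this field one at a time. All but at most $3s$ of them raise the transcendence degree by $s$. These columns are jointly generic over the field, and so are their images. Since $n$-th powers span $\bar R_n$,
$$\dim V\ge\min\{q-3s,\dim\bar R_n\}\ge\min\Big\{7s,\binom{s-2}{2}\Big\}=7s.$$
Lemma 3(ii) now gives $\delta\ge3ms$.

The left side of (4) is thus at least $\frac23\delta\,(p/(20mn))^n$, and the right side is at most $\frac73\delta q/m$. Therefore
$$q\ge\tfrac27\,2^n\,m\Big(\frac p{40mn}\Big)^n,$$
which contradicts (1). ∎

*Proof of Theorem 1(a).* We first remove the normalizations. Choose generic scalars $t_0,\dots,t_q$. Replace $a_i$ by $t_ia_i$, and $Q$ by $t_0Q(y_1/t_1^n,\dots,y_q/t_q^n)$. This multiplies $F$ by $t_0$. For almost every original parameter, the new pair $(A,Q)$ is generic over $\mathbb Q$. It suffices to show that any representation $F=\Phi(A',Q')$ with $q$ nonzero columns has the columns of $A$, up to order and scale. A competitor with fewer topics can be padded with unused columns.

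As usual in identifiability proofs [7], we compare tangent spaces. By generic smoothness, $T(A,Q)$ is the tangent space at $F$ to the closure of the image of $\Phi$. Let $\sigma$ be an automorphism of $\mathbb C$ fixing the coefficients of $F$. Then $(\sigma A,\sigma Q)$ is also generic and maps to $F$, so it gives the same tangent space. By Proposition 1, $\sigma$ permutes the lines $\mathbb Ca_i$.

The form $\prod_i(a_i/A_{1i})$ is therefore fixed by every such $\sigma$, so its coefficients lie in $\mathbb Q(F)$. Clearing denominators gives
$$g(F)\prod_ia_i=G(F)\prod_iA_{1i},$$
where $g$ is a polynomial over $\mathbb Q$ with $g(F)\ne0$, and $G$ is a form-valued polynomial over $\mathbb Q$. By genericity, this becomes a polynomial identity in $(A,Q)$ on substituting $F=\Phi(A,Q)$. Evaluating it at $(A',Q')$ shows that $\prod_ia_i'$ is proportional to $\prod_ia_i$. Unique factorization finishes the proof. ∎

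*Proof of Corollary 1.* Put $u_h(z)=\theta_h(\mathbf 1+z)-1$. This polynomial has degree at most $n$ and no constant term. The generating function for $m$ blocks satisfies
$$F_m(\mathbf 1+z)-1\equiv\sum_{k=1}^{2n}\binom mk\,\mathbb E\,u_h^k$$
modulo terms of degree above $2n$. For $2n$ distinct positive values of $m$, this linear system is invertible. Indeed, a polynomial of degree at most $2n$ vanishing at these values and at zero is zero. We thus recover $\mathbb Eu_h$ and $\mathbb Eu_h^2$ exactly, and hence $F_2$. Apply Theorem 1(a) with $m=2$. ∎

### A.3 Non-identifiability

We use the fault-tolerant graphs of Beck [4] and Alon and Chung [2]. The depth-first search proof is from [5].

**Lemma 5.** There is a graph with $4k$ vertices and at most $40k$ edges in which every set of $3k$ vertices contains a path on $k$ vertices.

*Proof.* Choose $40k$ ordered pairs of vertices independently and uniformly. Two fixed disjoint $k$-sets are joined by no pair with probability $(7/8)^{40k}\le e^{-5k}$. Since $3^{4k}e^{-5k}<1$, some choice joins all such sets.

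Run depth-first search on any $3k$ vertices. At some moment the finished and unvisited sets have equal size. No edge joins them, so this size is less than $k$. The stack is then a path with more than $k$ vertices. ∎

*Proof of Proposition 2.* Choose $b$-dimensional subspaces $V_1,\dots,V_{4k}$ of $R_1$, any $k$ of which span $R_1$. Using the graph of Lemma 5, put
$$U=\sum_jV_j^n+\sum_{\text{edges }jj'}(V_j+V_{j'})^n.$$
This space is spanned by at most $44k\binom{2b+n-1}{n}$ powers of linear forms. We show that $U^m=R_{mn}$.

We first claim that for $0\le t\le3k$,
$$R_{mn}=\sum_{J\subseteq[4k],\ |J|=t}\Big(\prod_{j\in J}V_j^n\Big)R_{(m-t)n}. \tag{5}$$
This is clear for $t=0$. Given $J$ of size $t<3k$, choose $k$ indices outside $J$. The space $R_{(m-t)n}$ is spanned by products of forms from the corresponding $k$ subspaces. Since $m-t\ge k$, each product has $n$ factors from a single subspace. This proves (5) for $t+1$.

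Now take $|J|=3k$ and a path $j_1,\dots,j_k$ inside $J$. Expand the last factor of (5) into products of forms from $V_{j_1},\dots,V_{j_k}$. In each resulting product, list all factors assigned to these subspaces in path order. Each subspace supplies at least $n$ factors, and the total is a multiple of $n$.

Cut the list into runs of length $n$. Each run uses one subspace or two adjacent ones, so its product lies in $U$. The factors from $V_j^n$ with $j$ off the path also lie in $U$. Hence the whole product lies in $U^m$. ∎

*Proof of Theorem 1(b).* For $m\ge4$, take $k=\min\{p,\lfloor m/4\rfloor\}$ in Proposition 2. The number of columns needed is $O(k(p/k)^n)=O(p(1+p/m)^{n-1})$. For $m<4$, use $O(p^n)$ powers spanning $R_n$. In both cases, apply Lemma 2(iii). ∎

## B Proof of the Random Threshold (Theorem 2)

### B.1 Deterministic analysis

Call a monomial of degree $n$ a *block* of a model if its variables lie in one support. A regular prior gives $Q$ positive coefficients. So a monomial occurs in $F$ exactly when it is a product of $m$ blocks.

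*Proof of Proposition 3.* Consider a competitor $A'$ with at most $q$ topics and the same $F$. Let $\Gamma$ and $\Gamma'$ be the sets of $n$-grams of the two models.

**Step 1: $\Gamma'\subseteq\Gamma$.** Let $I\in\Gamma'$, and choose $K\supset I$ of size $n+1$.

Suppose $K$ has a padding word $w$. Then $z_w^{mn}$ occurs in $F$, so $z_w^n$ is a block of the competitor. Hence $z^Iz_w^{(m-1)n}$ occurs. No true block mixes $w$ with $K$, so $I\in\Gamma$.

Suppose $K$ has a padding set $N$. Then $z^N$ occurs in $F$, so $N$ splits into $m$ members of $\Gamma'$. Replace one of them by $I$. The resulting set must split into members of $\Gamma$. None of these meets both $K$ and $N$, so again $I\in\Gamma$.

**Step 2: Reading one block.** Fix $K$. If it has a padding word, put $\nu=z_w^{(m-1)n}$. Otherwise let $\nu$ be the product of $m-1$ of the $n$-grams forming $N$.

For an $n$-set $I\subset K$, no block of either model that divides $z^I\nu$ mixes $I$ with $\nu$. For a padding set, this follows from Step 1. For a padding word, it follows because $z_uz_w^{mn-1}$ does not occur in $F$ for any $u\in K$. Comparing coefficients of $z^I\nu$ gives
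$$\sum_i\omega_i\,a_i^I=\sum_j\omega_j'\,(a_j')^I\qquad\text{for all } n\text{-sets } I\subset K. \tag{6}$$
Here $\omega_i$ is the coefficient of $\nu$ in $m\,n!\,\mathbb E[h_i\theta_h^{m-1}]$, and $\omega_j'$ is defined likewise. These weights do not depend on $I$, and $\omega_i>0$. In particular, $\Gamma'=\Gamma$.

**Step 3: Matching the supports.** The competing supports are cliques covering $\Gamma$. Call one *large* if it has more than $k$ words, and *small* otherwise. By Condition 2, each large support lies in exactly one $S_i$.

Suppose $t$ true supports contain no large competing support. Then there are at most $t$ small competing supports. They must cover all private $n$-grams of those $t$ topics. Each such topic has at least $\binom{2k+1}{n}-\binom kn>\binom kn$ private $n$-grams, while a small support covers at most $\binom kn$. Thus $t=0$. So the competitor has $q$ topics, and after renumbering, $a_i'$ is supported inside $S_i$.

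**Step 4: Recovering the entries.** For distinct $u,v\in S_i$, choose $n-1$ words $J\subseteq S_i\setminus(B_i\cup\{u,v\})$. Both $J\cup\{u\}$ and $J\cup\{v\}$ are private. Apply (6) to them with $K=J\cup\{u,v\}$, and divide. This gives $A_{ui}/A_{vi}=A'_{ui}/A'_{vi}$. Hence $a_i'=a_i$. ∎

### B.2 Random patterns satisfy the conditions

The clique statement below is a hypergraph analogue of the single-label clique theorem for random intersection graphs [15].

*Proof of Proposition 4.* Put $\kappa=2n/\varepsilon$, and fix an integer $k>\kappa(n\kappa+n+1)$. Set $d_0=2k+1$, $\eta=\varepsilon/(4k)$ and $d=p^\eta$. The hypothesis implies $q\le p^{n-\varepsilon}$.

**A first-moment bound:** For a word set $K$, call $S_i\cap K$ a *trace* if it has at least $n$ words. Give it weight $|S_i\cap K|-n+\varepsilon/2$. We claim that whp
$$\text{the traces on } K \text{ have total weight at most } |K|,\quad\text{whenever } |K|\le k. \tag{7}$$
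A violation is witnessed by at most $2k/\varepsilon+1$ topics, with trace sizes $j_r$ and weights $x_r$. For each of the boundedly many choices of sizes, the expected number of witnesses is
$$O\Big(p^{|K|}\prod_rq\,(d/p)^{j_r}\Big)=O\Big(p^{|K|-\sum_r(x_r+\varepsilon/4)}\Big)=O(p^{-\varepsilon/4}).$$
This proves (7).

**Small overlaps:** By (7), two supports share fewer than $2n$ words. Also, fewer than $\kappa$ other topics share an $n$-gram with $S_i$. Otherwise, let $K$ be the union of the shared $n$-grams of $\lceil\kappa\rceil$ such topics, one per topic. The total weight on $K$ would exceed $|K|-n+\kappa\varepsilon/2=|K|$. We may therefore take $|B_i|\le2n\kappa\le k$.

Let $K$ be a clique of size $k$. Let its traces have sizes $j_r$ and weights $x_r$, and put $j=\max_r j_r$. We have $j_r\le x_r+n$ and $j_r\le\kappa x_r$. Every pair in $K$ lies in a trace, so
$$k(k-1)\le\sum_rj_r^2\le\sum_rx_r(j+n\kappa)\le k(j+n\kappa).$$
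Thus $j\ge k-1-n\kappa$. By (7), the remaining traces have total weight at most $n\kappa+n+1$, and hence total size less than $k$.

If some word of $K$ were outside the largest trace, the traces through that word would cover $K$. This is impossible, so $K$ lies in a support. In a larger clique, two $k$-subsets differing in one word lie in the same support, because $k-1\ge2n$. The whole clique therefore lies in one support. This proves Condition 2.

**Padding:** By a Chernoff bound, whp every set of $j$ words, with $1\le j<n$, lies in at most
$$D_j=2q(d/p)^j+\log^2p$$
supports.

Suppose first that $q\le p^{2-\varepsilon/2}$. Since $q\ge p$, we have $D_1\le3qd/p$ for large $p$. So at least $q/D_1\ge p/(3d)$ words are used by some topic. The supports meeting a given $(n+1)$-set $K$ contain $O(dD_1)=O(d^2p^{1-\varepsilon/2})=o(p/d)$ words. Hence a padding word exists.

Now suppose that $q>p^{2-\varepsilon/2}$. The hypothesis forces $n\ge3$, $m=o(p)$ and $q=O(p^{n-\varepsilon}m^{2-n})$. Fix $K$. Condition on the topics meeting $K$ and on their supports, and assume that the subsets of $K$ obey the bounds $D_j$. At least $q/2$ topics remain. Choose a random $n$-subset of each. These subsets are independent and uniform in $[p]\setminus K$. Divide them into batches of $2m$.

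Let a batch have union $W$. A *conflict* is either an intersecting pair in the batch, or an $n$-gram inside $K\cup W$ meeting both parts. There are $O(D_jd^{n-j})$ $n$-grams with exactly $j$ words in $K$. Each lies in $K\cup W$ with probability $O((m/p)^{n-j})$. The expected number of conflicts is therefore
$$O\Big(\frac{m^2}p+\sum_{j=1}^{n-1}D_j\Big(\frac{dm}p\Big)^{n-j}\Big)=m\cdot O\Big(\frac mp+d^np^{-\varepsilon}+\frac{d^n\log^2p}{p}\Big)=o(m).$$

With probability at least $1/2$, the batch has at most $m$ conflicts. Delete one set from each intersecting pair, and then one set for each remaining conflict. Any $m$ survivors form a padding set. There are $\Omega(\sqrt p)$ independent batches, so all fail with probability $2^{-\Omega(\sqrt p)}$. A union bound over $K$ proves Condition 3. ∎

### B.3 Saturation of random patterns

We use the theorem of Johansson, Kahn and Vu [12, Corollary 2.6]: the threshold for a perfect matching in a random $n$-uniform hypergraph on $tn$ vertices is $\Theta(t^{1-n}\log t)$. It implies that there is $B=B(n)$ with the following property for all $t\ge1$. If each $n$-set appears an independent Poisson number of times with mean $Bt^{1-n}\log(2t)$, then a perfect matching exists with probability at least $1/2$.

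*Proof of Proposition 5.* We may assign any values, including zero, within the supports.

**Step 1: Monomials in few variables.** Let each topic in the first half select a random pair from its support. These pairs are independent and uniform. Whp every pair of words is selected at least $n+1$ times. Assign pairwise non-proportional vectors on the pair to those topics. Then $U_A$ contains every monomial of degree $n$ in at most two variables.

It follows that $U_A^m$ contains every monomial of degree $mn$ in at most $m$ variables. This is Walker's alias argument [16]. List $m$ exponents, allowing zeros. The smallest is at most $n$ and the largest is at least $n$. Form a factor of degree $n$ from all of the smallest and part of the largest, and continue with $m-1$ exponents.

This settles the case $m\ge p$. If $m<8n^2$, then $q=\Omega(p^n\log^2p)$. Selecting $n$-sets in place of pairs then gives $U_A=R_n$ whp. So assume $8n^2\le m<p$, and put $t=\lfloor m/(8n^2)\rfloor$.

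**Step 2: Matchings on every set.** Let each topic in the second half select a random $n$-subset $I$ of its support, with independent uniform labels $\lambda_v\in[2n]$. Assign it the form
$$\sum_{v\in I}\tau^{2\lambda_v}z_v,$$
where $\tau$ is a large parameter. We claim that whp:

> (M) Every set of $tn$ words, labelled in any way from $[2n]$, can be partitioned into selected labelled $n$-sets.

Use only a Poisson number of these topics, with mean $q/4$; whp that many are available. Each labelled $n$-set is then selected an independent Poisson number of times, with mean $\Omega(C_nm^{2-n}\log^2p)$. For large $C_n$, this dominates the superposition of $\lceil4nt\log p\rceil$ independent copies with mean $Bt^{1-n}\log(2t)$. A fixed labelled set therefore fails with probability at most $p^{-2nt}$. There are at most $(2np)^{nt}$ labelled sets, which proves (M).

Property (M) extends to larger sets of size divisible by $n$, by removing selected sets one at a time.

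**Step 3: One product for each monomial.** For each monomial $z^\mu$ of degree $mn$, we construct $P_\mu\in U_A^m$. If $z^\mu$ has at most $m$ variables, take $P_\mu=z^\mu$.

Otherwise give each word occurring in $z^\mu$ the label $\lambda_v=\min\{\mu_v,2n\}$. Call $v$ *heavy* if $\mu_v\ge2n$, and *light* otherwise. There are at most $m/2$ heavy words, so more than $m/2$ light words occur.

List the occurrences of heavy words, word by word, and remove consecutive runs of length $n$. Each run uses at most two words, so its product lies in $U_A$. The remaining monomial $z^{\mu'}$ has all exponents below $2n$ and contains at most one heavy word.

We split $z^{\mu'}$ into selected sets with the prescribed labels. Note that $m/2-2n^2\ge2n^2t$. By (M), we can remove fewer than $2n$ selected sets to make the degree divisible by $2n^2$. List the remaining occurrences word by word, and deal them cyclically into $2n$ piles. Each pile consists of distinct words, and its size is a multiple of $n$ that is at least $tn$. So each pile splits by (M).

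Let $P_\mu$ be $z^{\mu-\mu'}$ times the $n$-th powers of the forms assigned to these selected sets. After division by a power of $\tau$,
$$P_\mu=\sum_\nu c_{\mu\nu}\,\tau^{2\sum_v\min\{\mu_v,2n\}(\nu_v-\mu_v)}z^\nu,$$
where $c_{\mu\nu}$ does not depend on $\tau$, and $c_{\mu\mu}>0$. If $\nu\ne\mu$ and $c_{\mu\nu}\ne0$, then $\nu$ differs from $\mu$ at a light word. This is because the total degrees agree and at most one heavy exponent can change.

**Step 4: A convex rescaling.** Put $\phi(e)=e^2$ for $e\le2n$, and $\phi(e)=4ne-4n^2$ for $e\ge2n$. This function is convex, with $\phi'(e)=2\min\{e,2n\}$.

Consider the square matrix of coefficients of the forms $P_\mu$. Multiply row $\mu$ by $\tau^{\sum_v\phi(\mu_v)}$ and column $\nu$ by $\tau^{-\sum_v\phi(\nu_v)}$. The exponent of $\tau$ in entry $(\mu,\nu)$ becomes
$$-\sum_v\big[\phi(\nu_v)-\phi(\mu_v)-\phi'(\mu_v)(\nu_v-\mu_v)\big].$$
Each bracket is nonnegative, and it is positive if $v$ is light and $\nu_v\ne\mu_v$. As $\tau\to\infty$, the matrix therefore tends to a diagonal matrix with positive diagonal. For large $\tau$, the forms $P_\mu$ are a basis of $R_{mn}$. ∎

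## C Proof for the Designed Pattern (Theorem 3)

Call a word set *transversal* if its words lie in distinct classes. There are $(n+1)q$ transversal $n$-sets, and each lies in exactly one true support.

Consider a competitor with at most $q$ topics. It uses no word outside the classes. If $u\ne w$ belong to one class, then $z_uz_w^{mn-1}$ does not occur in $F$. So all competing supports are transversal.

Let $I$ be a transversal $n$-set, let $u\in I$, and let $w\ne u$ be in the class of $u$. In a factorization of $z^Iz_w^{(m-1)n}$ into blocks, the block containing $u$ avoids $w$, and so equals $z^I$. The coefficient of this monomial in $F$ is therefore
$$\sum_i\omega_i(w)\,a_i^I,\qquad \omega_i(w)=n!\,(\partial_iQ)(A_{w1}^n,\dots,A_{wq}^n). \tag{8}$$
The same formula holds for the competitor.

In the true model, (8) is positive. So the competing supports cover all $(n+1)q$ transversal $n$-sets. Each support covers at most $n+1$ of them. Hence there are exactly $q$ competing supports, each has $n+1$ words, and each transversal $n$-set lies in exactly one.

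Suppose some competing support is not a true support. Two of its $n$-subsets $I,I'$ then lie in distinct true topics $i,i'$. Choose $u\in I\cap I'$ and two other words $w,w'$ in the class of $u$. In the competitor, the four coefficients (8) indexed by $\{I,I'\}\times\{w,w'\}$ form a matrix of rank one. Thus
$$\omega_i(w)\,\omega_{i'}(w')=\omega_i(w')\,\omega_{i'}(w).$$
This is a nontrivial polynomial condition on $Q$. Indeed, it fails for $Q=y_iy_j^{m-1}+y_{i'}y_{j'}^{m-1}$, where $w\in S_j$ and $w'\in S_{j'}$. Almost every $Q$ avoids all the finitely many conditions of this kind. For such $Q$, the two models have the same supports.

For distinct $v,v'\in S_i$, choose a third word $u\in S_i$. Apply (8) to $S_i\setminus\{v\}$ and $S_i\setminus\{v'\}$ with the same $w$. Their ratio determines $A_{v'i}/A_{vi}$. So the topics agree.

Finally, take any pattern with all $|S_i|\ge2$ and $q>\dim R_n$, and a generic $A$ with that pattern. Some $a_i^n$ lies in the span of the other powers. Since $a_i$ is generic relative to the other columns, this stays true for every probability vector supported on $S_i$. Moving $a_i$ thus leaves $U_A$ unchanged, and Lemma 2(ii) shows that the model is not identifiable. ∎
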